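\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\HYPE}{\texttt{HYPE}}
\newcommand{\Bag}{\operatorname{Bag}}
\newcommand{\In}{\operatorname{in}}
\newcommand{\Out}{\operatorname{out}}

\title{The price of an unbounded loss: minimax generalisation\\ under a hypothesis-dependent range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hypothesis-dependent range condition (\HYPE) asks only that the loss of each predictor $h$ be at most a known number $K(h)$. We determine how well convex losses can be learned under this condition alone. For every even range function $K$, whatever its growth and geometry, the minimax excess risk against each sublevel set of $K$ equals a Rademacher average of the affine minorants of $K$, up to logarithmic factors that do not involve the dimension. The upper bound is a generalisation bound that applies to any algorithm once it has been bagged and shrunk. A second procedure removes the symmetry assumption for bounded losses, and gives the minimax rate on every compact convex set. For the range $B\|h\|+C$ of absolute-loss regression in $\R^N$, the rate against predictors of norm at most $D\ge C/B$, with $m$ observations, is $\min\{C,\,BD/\sqrt m,\,N^{1/4}\sqrt{BCD/m}\}$.
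\end{abstract}

\section{Introduction}

Generalisation bounds, including the PAC-Bayesian bounds of \citet{mcallester}, were first developed for losses with values in $[0,1]$. Most extensions to unbounded losses rest on tail or moment assumptions \citep[see][]{rodriguez}, which involve the unknown data distribution. \citet{haddouche} proposed a condition that can be read off the formula for the loss: $\ell(h,z)\le K(h)$ for all $z$. They called it \HYPE, and derived a PAC-Bayesian bound involving an exponential moment of $K^2$ under the prior. For linear regression in $\R^N$, their bound has a term linear in $N$. \citet{casado} later obtained bounds in which the exponential moment is replaced by a second moment under the posterior.

These results show that a range function can be used. They do not say how much it is worth. How closely can one compete with a predictor $h$, knowing only $K$? Must the error grow in proportion to $K(h)$? Which part of the dependence on $N$ is real?

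We answer these questions for losses that are convex in the predictor, as in the regression example. Some structure of this kind is needed, since a constant range is compatible with classes of infinite VC dimension. Convex losses have mostly been studied under a Lipschitz or smoothness assumption \citep{ssss,sst10,sst11,carmon}. Even then, empirical risk minimisation (ERM) can fail in high dimension \citep{feldman,burla}. With only a bound on the range, it can fail in the plane \citep{feldman}. To our knowledge, no formula for the optimal rate under a general range function has been published, even for a constant range on a general convex set.

\paragraph{Contributions.}
(i) We attach to $K$ a Rademacher average $\Rad$ that involves only affine functions, and show that no learner beats it by more than logarithmic factors.
(ii) For every even $K$, we show that bagging and shrinking any algorithm brings its generalisation gap down to $\Rad$, up to logarithmic factors. Applied to ERM, this is minimax optimal.
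(iii) For bounded losses we obtain the same characterisation on every compact convex set, symmetric or not.
(iv) We compute the rate for the Euclidean ranges $1+\|h\|^p$. For $p\ge2$ it is $\sqrt{K(h)/m}$ in every dimension, so the range enters under the square root. For $p=1$ the dimension costs a factor of at most $N^{1/4}$, and this is sharp.

\paragraph{Outline.}
Section~\ref{sec:notation} defines $\Rad$ and states the main theorem. Section~\ref{sec:hyper} proves the lemma on which all its parts rest. Section~\ref{sec:lower} gives the lower bound. Section~\ref{sec:even} treats even ranges, and Section~\ref{sec:bounded} treats ranges without symmetry. Section~\ref{sec:regression} turns to regression. Appendix~\ref{app:existing} discusses earlier work, and Appendix~\ref{app:proofs} contains two longer proofs.

\section{Notation and main result}\label{sec:notation}

A \emph{range function} is a lower semicontinuous convex function $K:\R^N\to(0,\infty]$ with bounded sublevel sets, whose domain $\mathcal H=\{K<\infty\}$ has more than one point.

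\begin{definition}[After \citealp{haddouche}]
A loss $\ell$ on $\R^N\times\mathcal Z$ is a \textbf{convex $\HYPE(K)$ loss} if every $\ell(\cdot,z)$ is convex, lower semicontinuous, and satisfies $0\le\ell(\cdot,z)\le K$.
\end{definition}

Each $\ell(\cdot,z)$ is then the supremum of its affine minorants. Taking $K$ convex loses nothing, because $\sup_z\ell(\cdot,z)$ is convex. After a translation and a rescaling of the loss, we assume throughout that
\[
\min K=K(0)=1 .
\]
The sample $\cS=(z_1,\dots,z_m)$, $m\ge2$, is drawn i.i.d.\ from $\mu$, and $R(h)=\E_\mu[\ell(h,z)]$. We write $\cS^{-j}$ for $\cS$ without $z_j$, and $\cS_U$ for the subsequence indexed by $U$. To avoid questions of measurability, $\mathcal Z$ is countable.

Fix a level $k\ge2$, and put
\[
\Omega=\{K\le k\},\qquad L=\log(mk).
\]
We study the minimax excess risk
\[
\cM_m(K,k)=\sup_{\mathcal Z,\ell}\ \inf_{\hat h}\ \sup_\mu\ \Big(\E_{\cS}\big[R(\hat h(\cS))\big]-\min_{\Omega}R\Big).
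\]
The first supremum is over convex $\HYPE(K)$ losses. The learner $\hat h$ may be randomised and may output any point of $\mathcal H$. The constant learner $0$ shows that $\cM_m(K,k)\le1$.

The symbols $\lesssim$ and $\gtrsim$ hide universal constants. The $\sigma_j$ are independent uniform signs, and $x_\pm=\max(\pm x,0)$.

\begin{definition}[Balanced Rademacher average]\label{def:rad}
Let $a=(a_1,\dots,a_m)$ be affine functions on $\R^N$, with average $\bar a$. We call $a$ \textbf{balanced} if
\[
a_j\le K\ \text{ for all }j,\qquad \bar a\ge-K .
\]
Its \textbf{feasible set} is $\Omega_a=\{h\in\Omega:\ a_j(h)\ge0\text{ for all }j,\ \bar a(h)\le1\}$. We define
\[
\Rad=\Rad_m(K,k)=\sup_a\ \E\Big[\max_{h\in\Omega_a}\frac1m\sum_{j=1}^m\sigma_ja_j(h)\Big],
\]
where $a$ runs over balanced tuples with a nonempty feasible set.
\end{definition}

On $\Omega_a$, the $a_j$ coincide with the convex $\HYPE(K)$ losses $(a_j)_+$. Balance allows their average slope to be cancelled by one further loss. Some $a_j$ may be very steep, but only a few of them.

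\begin{theorem}\label{th:main}
For every $N$, every range function $K$ on $\R^N$, and all $k,m\ge2$:
\begin{enumerate}
\item[(i)] $\cM_m(K,k)\gtrsim L^{-2}\,\Rad_m(K,k)$;
\item[(ii)] if $K$ is even, then $\cM_m(K,k)\lesssim L^2\,\Rad_m(K,k)$;
\item[(iii)] without any symmetry, $\cM_m(K,k)\lesssim kL^3\,\Rad_m(K,k)$.
\end{enumerate}
\end{theorem}

We record two elementary facts. If $k<K(h)<\infty$ and $s=(k-1)/(K(h)-1)$, then
\begin{equation}\label{eq:proj}
sh\in\Omega,\qquad \frac1s\le K(h),\qquad \frac{1-s}{s}\le K(h)-k .
\end{equation}
The first claim is convexity of $K$, and the other two use $k\ge2$.

\begin{lemma}\label{l:trivial}
We have $1/(4m)\le\Rad\le\min\{1,\sqrt{k(N+1)/m}\}$.
\end{lemma}

\begin{proof}
The set $\Omega_0=\{K\le2\}$ is compact and is not a point. Choose a linear $u$ with $\max_{\Omega_0}|u|=1/2$. By \eqref{eq:proj} at level $2$, we have $|u|\le(K-1)/2$ outside $\Omega_0$. So $(\frac12+u,0,\dots,0)$ is balanced, and $\Omega_0$ is feasible for it. This gives the lower bound.

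For $h\in\Omega_a$, the vector $(a_j(h))_j$ has $\ell_1$-norm at most $m$ and squared Euclidean norm at most $km$. It lies in a fixed subspace of dimension at most $N+1$. This gives both upper bounds.
\end{proof}

\section{Sign correlations via hypercontractivity}\label{sec:hyper}

In Definition~\ref{def:rad}, the constraints hold for every choice of signs. In our arguments they will hold only on average. The next lemma shows that the difference costs one logarithm.

Let $\mathcal N_\rho$ be the noise operator: $\mathcal N_\rho f(\sigma)$ is the expectation of $f$ when each sign is independently resampled with probability $1-\rho$. It satisfies $\E[\sigma_j\mathcal N_\rho f]=\rho\,\E[\sigma_jf]$. The hypercontractive inequality \citep{bonami,odonnell} states that
\[
\|\mathcal N_\rho f\|_q\le\|f\|_{1+\rho^2(q-1)}\qquad(q\ge1,\ 0\le\rho\le1).
\]

\begin{lemma}\label{l:soft}
Let $h_\sigma\in\Omega$ be a function of finitely many signs, including $(\sigma_j)_{j\in J}$, where $|J|\le m$. For $j\in J$, let $a_j\le K$ be affine, and put $f_j=a_j(h_\sigma)$. Suppose that, for some $\kappa\ge1$ and $M\ge m$,
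\[
\E|f_j|\le\kappa\,\E f_j\ \ (j\in J),\qquad \sum_{j\in J}\E f_j\le M,\qquad \sum_{j\in J}a_j\ge-MK .
\]
Then $\sum_{j\in J}|\E[\sigma_jf_j]|\lesssim\kappa LM\,\Rad$.
\end{lemma}

\begin{proof}
Multiplying the $a_j$ by $m/M$, we may assume that $M=m$. Since $a_j\le K$, every partial sum of the $a_j$ is at least $-2mK$. In particular $|f_j|\le2mk$.

Put $\nu_j=\E f_j$. The indices with $\nu_j\le1/m$ contribute at most $\kappa\le4\kappa m\Rad$, and we discard them. For the others, $g_j=(f_j-\nu_j)/(2\kappa\nu_j)$ satisfies $\|g_j\|_1\le1$ and $\|g_j\|_\infty\le2m^2k\le e^{2L}$. With $q=4L$ and $\rho=1/(3L)$,
\[
\|\mathcal N_\rho g_j\|_q\le\|g_j\|_{1+\rho^2(q-1)}\le e^{2L\rho^2q}\le e .
\]
By Markov's inequality, the event $F=\{\max_j|\mathcal N_\rho g_j|>e^2\}$ has probability at most $m(mk)^{-4}$.

Let $\bar h=\E h_\sigma$ and $\eta=1/(2\kappa e^2)$, and define
\[
h'_\sigma=\bar h+\eta\,(\mathcal N_\rho h_\sigma-\bar h)\,\mathbf 1_{F^c}\in\Omega .
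\]
Then $a_j(h'_\sigma)=\nu_j(1+e^{-2}\mathbf 1_{F^c}\mathcal N_\rho g_j)\in[0,2\nu_j]$. So the functions $a_j/2$, padded with zeros, form a balanced tuple for which every $h'_\sigma$ is feasible. Flipping any fixed set of signs preserves their law, and therefore
\[
\sum_j\big|\E[\sigma_ja_j(h'_\sigma)]\big|\le2m\Rad .
\]
On the other hand,
\[
\E[\sigma_ja_j(h'_\sigma)]=\eta\rho\,\E[\sigma_jf_j]-\eta\,\E[\sigma_j(\mathcal N_\rho f_j-\nu_j)\mathbf 1_F].
\]
The absolute values of the last expectations sum to at most $m\cdot4mk\cdot m(mk)^{-4}\le1\le4m\Rad$. Hence $\rho\sum_j|\E[\sigma_jf_j]|\le(2/\eta+4)\,m\Rad$.
\end{proof}

\section{A lower bound for every range function}\label{sec:lower}

We turn a balanced tuple into a family of problems indexed by a hypercube, in the manner of \citet{assouad}. Lemma~\ref{l:soft} limits what a learner can gain by leaving the feasible set.

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
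Fix a balanced tuple $a$ whose Rademacher average is at least $\Rad/2$. Let $0<\beta\le1/8$ and $\sigma\in\{\pm1\}^m$. The data space has $2m+2$ points:
\[
\begin{array}{c|cccc}
z&(j,+)&(j,-)&\circ&\bullet\\\hline
\ell(\cdot,z)&(a_j)_+&0&\frac12(1-\bar a)_+&(K-k)_+\\[1mm]
\mu_\sigma(z)&\frac{1+\beta\sigma_j}{8m}&\frac{1-\beta\sigma_j}{8m}&\frac14&\frac12
\end{array}
\]
By balance, this is a convex $\HYPE(K)$ loss.

Suppose that a learner outputs $h\notin\Omega$, and replace it by the point $sh$ of \eqref{eq:proj}. The loss at $\bullet$ falls by $K(h)-k$. Every other loss rises by at most $1-s\le K(h)-k$. So we may assume that all outputs lie in $\Omega$. There, the risk under $\mu_\sigma$ satisfies
\[
8R_\sigma=1+\Pi+\frac\beta m\sum_j\sigma_j(a_j)_+,\qquad
\Pi=(\bar a-1)_++\frac1m\sum_j(a_j)_- .
\]
Draw $\sigma$ uniformly. Since $\Pi=0$ on $\Omega_a$,
\begin{equation}\label{eq:informed}
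\E\big[\min_\Omega8R_\sigma\big]\le1-\beta\Rad/2 .
\end{equation}

We now bound the average risk of a learner, which we may take to be deterministic. Let $n_j$ count the observations $(j,\pm)$, and let $d_j$ be the sum of their signs. Then $r_j=\E[\sigma_j\mid\cS]=\tanh(d_j\operatorname{artanh}\beta)$, so $|r_j|\le\min(1,\beta n_j)$. Put $r=\max_j|r_j|$. Since $\E e^{n_j}\le2$, we have $\E r\le\beta\log(2m)\le\beta L$.

Let $\varepsilon$ be a fresh vector of signs, and multiply the sign of each observation of index $j$ by $\varepsilon_j$. This preserves the marginal law of $\cS$ and multiplies $r_j$ by $\varepsilon_j$. Fix $\cS$, let $h_\varepsilon$ be the output on the modified sample, and put $f_j=a_j(h_\varepsilon)$. Eight times the average risk is the expectation over $\cS$ of
\[
W=1+\bar\Pi+\frac\beta m\sum_jr_j\,\E[\varepsilon_j(f_j)_+],\qquad\bar\Pi=\E\,\Pi(h_\varepsilon),
\]
where the inner expectations are over $\varepsilon$.

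Let $J=\{j:\E|f_j|\le3\E f_j\}$. For $j\notin J$ we have $\E|f_j|\le3\E(f_j)_-$. Writing $(f_j)_+=f_j+(f_j)_-$ and using $4\beta\le1/2$, we get
\[
W\ge1+\frac{\bar\Pi}2-\frac{\beta r}m\sum_{j\in J}|\E[\varepsilon_jf_j]| .
\]
Also $\sum_J\E f_j\le\sum_j\E(f_j)_+\le m(1+\bar\Pi)$ and $\sum_Ja_j\ge-2mK$. Lemma~\ref{l:soft} with $M=m(2+\bar\Pi)$ gives, for a universal $c\ge1$,
\[
W\ge1+\bar\Pi/2-c\beta rL\Rad\,(2+\bar\Pi).
\]
Take $\beta=1/(8cL^2)$. As $r,\Rad\le1$, the coefficient of $\bar\Pi$ is nonnegative. Hence $\E W\ge1-2c\beta^2L^2\Rad=1-\beta\Rad/4$. Together with \eqref{eq:informed}, this shows that the average excess risk is at least $\beta\Rad/32$.
\end{proof}

\section{Generalisation bounds with a shrunken bagged estimator}\label{sec:even}

In this section $K$ is even. An \emph{algorithm} is any map $A$ from finite sequences in $\mathcal Z$ to $\Omega$. Let $U$ be obtained by deleting each index independently with probability $\gamma$, and put
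\[
\Bag_\gamma A(\cS)=\E_U[A(\cS_U)].
\]
In PAC-Bayesian terms, the law of $A(\cS_U)$ is a posterior, and we predict with a multiple of its mean.

\begin{theorem}\label{th:even}
Let $K$ be even. There is $\lambda\in[0,1]$, depending only on $(K,k,m)$, with the following property. For every convex $\HYPE(K)$ loss, every algorithm $A$ and every $\cS\in\mathcal Z^m$, the estimator $\hat h=\lambda\Bag_{1/2}A$ satisfies
\[
\frac1m\sum_{j=1}^m\ell\big(\hat h(\cS^{-j}),z_j\big)-\E_U\Big[\frac2m\sum_{j\in U}\ell\big(A(\cS_U),z_j\big)\Big]\lesssim L^2\,\Rad ,
\]
where $U$ is a uniformly random subset of $\{1,\dots,m\}$.
\end{theorem}

The expectation of the first term is the expected risk of $\hat h$ trained on $m-1$ points. The second term is the training error of $A$ on a random half of the sample. If $A$ is any ERM over $\Omega$, its expectation is at most $\min_\Omega R$. So Theorem~\ref{th:even} implies Theorem~\ref{th:main}(ii).

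The difficulty is that $A$ may suffer losses of order $k$ on unseen points, whereas $\Rad$ only involves points with average loss at most $1$. We therefore reduce the generalisation gap gradually. The next lemma says that one round of bagging and shrinking divides it by four. It is proved in Appendix~\ref{app:key}.

\begin{lemma}\label{l:key}
There is a universal $c_0$ such that the following holds for even $K$ and $c_0L\Rad\le\tau\le1$. Let $h_\sigma\in\Omega$ be a function of $(\sigma_j)_{j\in I}$, where $|I|\le m$. Let $\ell_j=\ell(\cdot,z_j)$ and $v_j=\E[h_\sigma\mid\sigma_j=-1]$. Then
\[
\sum_{j\in I}\ell_j\big((1-\tau)v_j\big)\le\sum_{j\in I}\Big(\tfrac34\E[\ell_j(h_\sigma)\mid\sigma_j=1]+\tfrac14\E[\ell_j(h_\sigma)\mid\sigma_j=-1]\Big)+4\tau m .
\]
\end{lemma}

To use fair signs when $\gamma\le1/2$, let $I$ contain each index independently with probability $2\gamma$, independently of $\sigma$. We realise $U$ by
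\begin{equation}\label{eq:coupling}
j\notin U\iff j\in I\text{ and }\sigma_j=-1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:even}]
Put $\tau=c_0L\Rad$. If $\tau>1$, take $\lambda=0$. Assume now that $\tau\le1$. For a sequence $\cS$ of length at most $m$, define
\[
\In(A,\cS)=\sum_j\ell_j(A(\cS)),\qquad\Out(A,\cS)=\sum_j\ell_j(A(\cS^{-j})),\qquad\Phi_\theta=(1-\theta)\In+\,\theta\Out .
\]

\emph{One step.} Let $0<\gamma\le1/2$ and $A'=(1-\tau)\Bag_\gamma A$. Write $\ell_j^{\rm in}$ and $\ell_j^{\rm out}$ for the expectations of $\ell_j(A(\cS_U))$ given $j\in U$ and given $j\notin U$. Since $U\setminus\{j\}$ is independent of the event $\{j\in U\}$,
\[
\E_U\Phi_\theta(A,\cS_U)=(1-\gamma)\sum_j\big((1-\theta)\ell_j^{\rm in}+\theta\ell_j^{\rm out}\big).
\]
Convexity and $\ell_j(0)\le1$ give
\[
\In(A',\cS)\le\sum_j\big((1-\gamma)\ell_j^{\rm in}+\gamma\ell_j^{\rm out}\big)+\tau m .
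\]
Next, condition on $I$ in \eqref{eq:coupling} and apply Lemma~\ref{l:key} to $h_\sigma=A(\cS_U)$. Average over $I$ and divide by $2\gamma$. Given $j\in I$, the mean of $(1-\tau)v_j$ is $A'(\cS^{-j})$. So Jensen's inequality yields
\[
\Out(A',\cS)\le\sum_j\big(\tfrac34\ell_j^{\rm in}+\tfrac14\ell_j^{\rm out}\big)+\frac{2\tau m}\gamma .
\]
Consequently, if $0<\theta'\le\min(1,4\gamma)$ and $\theta=(1-\theta')\gamma+\theta'/4$, then
\begin{equation}\label{eq:step}
\Phi_{\theta'}(A',\cS)\le\frac1{1-\gamma}\,\E_U\Phi_\theta(A,\cS_U)+9\tau m .
\end{equation}

\emph{Iteration.} Let $T=\lceil\log_2(mk)\rceil$, and start from $\theta_0=2^{-T-1}$. Double $\theta$ until it reaches $1/4$, using \eqref{eq:step} with $\theta'=2\theta$ and $\gamma=\theta'/(4(1-\theta'))$. This takes $T-1$ steps, whose values of $\gamma$ sum to at most $1/6$.

One more step leads from $\theta=1/4$ to $\theta'=1$. For it we choose $\gamma\in[2/5,1/2]$ so that the product of all the factors $1-\gamma$ is $1/2$. The final algorithm is then $\hat h=(1-\tau)^T\Bag_{1/2}A$. Since $\Phi_{\theta_0}\le\In+\,\theta_0mk\le\In+\,1/2$, we obtain
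\[
\Out(\hat h,\cS)\le2\,\E_U\In(A,\cS_U)+1+18T\tau m ,
\]
with $U$ uniform. Divide by $m$ and use Lemma~\ref{l:trivial}.
\end{proof}

\begin{remark}
The steps exist only in the proof. The estimator is one round of bagging followed by one shrinkage. To choose $\lambda$, any upper bound on $\Rad$ may be used in its place.
\end{remark}

A hold-out step gives a high-probability bound against the whole unbounded class.

\begin{corollary}\label{cor:oracle}
Let $K$ be even and $\delta\in(0,1)$. Put $b=\lceil\log_2(2m/\delta)\rceil$, and assume that $m'=\lfloor m/(2b)\rfloor\ge2$. There is a learner such that, with probability at least $1-\delta$, for all $h\in\mathcal H$,
\[
R(\hat h)-R(h)\lesssim(\log m)^2\,\Rad_{m'}\big(K,2K(h)\big)+\sqrt{bK(h)/m}.
\]
\end{corollary}

\begin{proof}
For each dyadic level $2\le k\le m$, run the learner of Theorem~\ref{th:main}(ii) on $b$ disjoint blocks of size $m'$. Its outputs lie in $\{K\le k\}$, so their excess risks over that set are nonnegative. By Markov's inequality, with probability at least $1-\delta/2$, every level has a candidate whose excess risk is $\lesssim(\log m)^2\Rad_{m'}(K,k)$.

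Let $\hat R$ be the empirical risk on the remaining points, and put $\epsilon_k=\sqrt{bk/m}$. By Bernstein's inequality, with probability at least $1-\delta/2$, every candidate of every level $k$ satisfies $|\hat R-R|\lesssim\sqrt R\,\epsilon_k+\epsilon_k^2$. Give it the score $\hat R+c\epsilon_k$, give the predictor $0$ the score $1$, and output a minimiser of the score.

For a large universal $c$, any score that is at most $1$ bounds the corresponding risk. In particular $R(\hat h)\le1$, so the claim is trivial unless $R(h)\le1$ and its right-hand side is small. In that case, take a dyadic $k\ge2$ in $[K(h),2K(h)]$. Then $k\le m$, and the good candidate of level $k$ has a score within $O(\epsilon_k)$ of its risk. We conclude because $\Rad_{m'}(K,\cdot)$ is nondecreasing.
\end{proof}

\section{Without symmetry: the bounded loss case}\label{sec:bounded}

Take $K=1$ on a compact convex set, $K=\infty$ elsewhere, and $k=2$. Parts (i) and (iii) of Theorem~\ref{th:main} then give the following.

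\begin{corollary}
On every compact convex set, the minimax excess risk for lower semicontinuous convex losses with values in $[0,1]$ lies between $\Rad/\log^2m$ and $\Rad\log^3m$, up to universal constants.
\end{corollary}

Without symmetry, shrinking towards the origin no longer controls the balance of the affine minorants, so we learn the correction from the data. We let a part of the prediction, of weight $t$, see the test point. For algorithms $w$ and $v$, put
\[
\Psi_t(w,v,\cS)=\sum_j\ell_j\big((1-t)\,w(\cS^{-j})+t\,v(\cS)\big).
\]
One step moves half of the weight of $v$ into $w$ by bagging, and refits the other half.

\begin{lemma}\label{l:halve}
Let $0<t\le1$ and $0<\gamma\le1/2$. Define $w'$ by
\[
(1-\tfrac t2)\,w'=(1-t)\Bag_\gamma w+\tfrac t2\Bag_\gamma v ,
\]
and choose $v'(\cS)\in\Omega$ to minimise $\Psi_{t/2}(w',v',\cS)$. For every $\cS$ of length at most $m$,
\[
\Psi_{t/2}(w',v',\cS)-\frac1{1-\gamma}\,\E_U\Psi_t(w,v,\cS_U)\lesssim\frac{kLm\,\Rad}\gamma .
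\]
\end{lemma}

\begin{proof}
Let $0<\epsilon\le1$. We use the minimax theorem for a bi-affine function on a product of convex sets, one of which is compact \citep{sion}. It provides affine $a_j\le\ell_j$ such that
\begin{equation}\label{eq:minimax}
\sum_ja_j\big((1-\tfrac t2)w'(\cS^{-j})+\tfrac t2h\big)\ge\Psi_{t/2}(w',v',\cS)-\epsilon\qquad\text{for all }h\in\Omega .
\end{equation}
Put $e_j=ta_j\le K$. The right-hand side is at least $-1$, and $a_j\le k$ on $\Omega$. Hence $\sum_je_j\ge-3mk$ on $\Omega$. Using \eqref{eq:proj} and $\sum_je_j(0)\le m$, we get $\sum_je_j\ge-4mkK$ everywhere.

Let $v_j^+$ and $v_j^-$ be the means of $v(\cS_U)$ given $j\in U$ and given $j\notin U$. The unconditional mean $\bar v$ lies between them. At $h=\bar v$, the $j$th term of \eqref{eq:minimax} is
\[
x_j=c_j+\tfrac12e_j(v_j^-)+\tfrac12e_j(\bar v),\qquad c_j=(1-t)\,a_j\big(\Bag_\gamma w(\cS^{-j})\big)\le k .
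\]
On the other hand, $(1-\gamma)^{-1}\E_U\Psi_t(w,v,\cS_U)=\sum_jy_j$, where
\[
y_j=\E\big[\ell_j\big((1-t)w(\cS_{U\setminus\{j\}})+tv(\cS_U)\big)\mid j\in U\big]\ge\max\{0,\ c_j+e_j(v_j^+)\}.
\]
Let $J=\{j:e_j(\bar v)\ge-3k\}$. For $j\notin J$ we have $x_j\le0\le y_j$. For $j\in J$ we have
\[
x_j-y_j\le|e_j(v_j^+)-e_j(v_j^-)|=\gamma^{-1}\big|\E[\sigma_je_j(h_\sigma)]\big|,
\]
where $h_\sigma=\E[v(\cS_U)\mid\sigma]$ in the coupling \eqref{eq:coupling}.

The functions $\tilde a_j=(e_j+4k)/(5k)$, $j\in J$, satisfy $\tilde a_j\le K$ and $\sum_J\tilde a_j\ge-mK$. Moreover $\tilde a_j(h_\sigma)\le1$ and $\E\tilde a_j(h_\sigma)\ge1/5$. So Lemma~\ref{l:soft} applies with $\kappa=10$ and $M=m$. It gives $\sum_J|\E[\sigma_je_j(h_\sigma)]|\lesssim kLm\Rad$. Finally, let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(iii)]
Start from $t=1$, with $v$ an ERM over $\Omega$. Apply Lemma~\ref{l:halve} $T=\lceil\log_2(4m^2k)\rceil$ times, with $\gamma=1/(2T)$. Since $(1-\gamma)^T\ge1/2$, we obtain algorithms $w,v$ and a weight $t\le1/(4m^2k)$ such that, for all $\cS\in\mathcal Z^m$,
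\begin{equation}\label{eq:almost}
\frac1m\Psi_t(w,v,\cS)-\min_{h\in\Omega}\frac1m\sum_j\ell_j(h)\lesssim kL^3\Rad .
\end{equation}
It remains to remove $v$. Let $\mathcal B$ be the set of affine $b$ with $b\ge0$ on $\Omega$ and $\max_\Omega b=1$. Let $\beta=\max_{o\in\Omega}\inf_{b\in\mathcal B}b(o)$, attained at $o$. This is a form of Minkowski's measure of symmetry.

\emph{Case $\beta\ge1/(4m)$.} Put $\epsilon=1/(mk)$, so that $t\le\epsilon\beta$, and let $\hat h=(1-\epsilon)w+\epsilon o$. Write $u_j=(1-t)w(\cS^{-j})+tv(\cS)$. If $a\le\ell_j$ is affine, then $b=k-a$ is nonnegative on $\Omega$. Hence
\[
b\big(\hat h(\cS^{-j})\big)\ge(1-\epsilon)\,b\big(w(\cS^{-j})\big)+t\,b\big(v(\cS)\big)\ge(1-\epsilon)\,b(u_j).
\]
Taking the supremum over $a$ gives $\ell_j(\hat h(\cS^{-j}))\le\ell_j(u_j)+1/m$. The result follows by taking expectations in \eqref{eq:almost}.

\emph{Case $\beta<1/(4m)$.} We show that $kL^3\Rad\gtrsim1$, which makes the claim trivial. By the minimax theorem, some finitely supported law on $\mathcal B$ has $\E b\le1/(4m)$ on $\Omega$. Condition it on $b(0)\le1/m$, an event of probability at least $3/4$. The resulting law $\mu$ has $\E_\mu b\le1/(3m)$ on $\Omega$.

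Consider the loss $\ell(h,b)=(1-mb(h))_+$ on the support of $\mu$. It is at most $1$ on $\Omega$. Outside $\Omega$, \eqref{eq:proj} gives $b\ge-(K-k)/m$. So it is a convex $\HYPE(K)$ loss.

Every point of $\Omega$ has risk at least $2/3$. Yet on any sample $b_1,\dots,b_m$, the average of the maximisers of the $b_j$ has empirical risk zero. Finally, each $\ell_j$ changes by at most $mt\le1/16$ between $w(\cS^{-j})$ and $u_j$. So, for this loss, the left-hand side of \eqref{eq:almost} has expectation at least $1/2$.
\end{proof}

\section{The linear regression problem}\label{sec:regression}

Let $\|\cdot\|$ be the Euclidean norm. If $\|x\|\le B$ and $|y|\le C$, the loss $|\langle h,x\rangle-y|^p$ has range $2^{p-1}(C^p+B^p\|h\|^p)$. After rescaling, this is $1+\|h\|^p$.

\begin{theorem}\label{th:power}
Let $K(h)=1+\|h\|^p$ on $\R^N$ with $p\ge1$, and let $k=1+D^p$ with $D\ge1$. Put
\[
\varrho=\min\Bigg\{1,\ \sqrt{\frac{D^p\,\min(N,D^2)^{(1-p/2)_+}}m}\Bigg\}.
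\]
Then $c_p\,\varrho\le\Rad\le c_p'\sqrt L\,\varrho$, where $c_p,c'_p>0$ depend only on $p$. Consequently $\cM_m(K,k)$ lies between $\varrho/L^2$ and $L^{5/2}\varrho$, up to constants depending only on $p$.
\end{theorem}

The proof is in Appendix~\ref{app:power}. For the range $B\|h\|+C$ of \citet{haddouche} and predictors of norm at most $D\ge C/B$, undoing the rescaling gives the minimax rate
\[
\min\Big\{C,\ \ \frac{BD}{\sqrt m},\ \ N^{1/4}\sqrt{\frac{BCD}m}\Big\},
\]
up to logarithmic factors. The second term is the usual rate for Lipschitz losses. The third is smaller as soon as $BD>C\sqrt N$.

\begin{remark}
For $p\ge2$ the rate is $\min\{1,\sqrt{k/m}\}$ in every dimension. For all $p\ge1$, the hold-out term of Corollary~\ref{cor:oracle} is within logarithmic factors of $\varrho$ or smaller, whenever $\varrho<1$. So a single learner attains these rates for all $D$ at once, with high probability.
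\end{remark}

\section{Conclusion}

For convex losses, the value of a hypothesis-dependent range is measured by its balanced Rademacher average. We have shown this at every level for even ranges, and at bounded levels for all ranges. We do not know whether the factor $k$ in Theorem~\ref{th:main}(iii), or the logarithms, can be removed. Our estimators average over all subsamples, and we have not studied their computational cost.

\appendix

\section{Existing work}\label{app:existing}

\subsection{Haddouche et al., 2020, and Casado et al., 2024}

With its rate parameter set to $1/2$, the regression bound of \citet{haddouche} has a term of order $N/\sqrt m$ in addition to the Kullback--Leibler term. Applied under \HYPE, the sub-Gaussian bound of \citet{casado} gives a gap of order
\[
\sqrt{\E_{h\sim Q}[K(h)^2]\,\big(\operatorname{KL}(Q\|P)+\log(m/\delta)\big)/m}
\]
for a prior $P$ and a posterior $Q$. Both bounds hold for all admissible posteriors at once and need no convexity. Theorem~\ref{th:even} needs convexity and concerns one estimator for each algorithm. In return, it has no divergence term, and it is optimal up to logarithms for each even $K$.

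\subsection{Stochastic convex optimisation}

For Lipschitz losses, \citet{sst11} show that mirror descent is nearly optimal online in general geometries. \citet{carmon} bound the sample complexity of ERM by that of linear losses plus a term linear in the dimension. They too compare the loss with truncated affine minorants. For smooth nonnegative losses, \citet{sst10} obtain rates of the form found in Theorem~\ref{th:power} for $p=2$, where we assume only the range. For bounded losses, \citet{feldman} records a dimension-free upper bound on the Euclidean ball, due to Rakhlin and Sridharan, and bounds polynomial in the dimension on general bodies.

\subsection{Bagging and model selection}

Bagging is due to \citet{breiman}. \citet{larsen} proved it optimal for realisable classification, and \citet{soloff} proved it stable in Hilbert spaces and in certain Banach spaces. Our passage from a worst-case leave-one-out bound to a risk bound is that of \citet{hlw}. Corollary~\ref{cor:oracle} uses standard confidence boosting and penalised validation; see \citet{lawrence} for adaptation to the norm in the Lipschitz case.

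\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{l:key}}\label{app:key}

It suffices to bound $\sum_ja_j((1-\tau)v_j)$ for arbitrary affine $a_j\le\ell_j$. Put $f_j=a_j(h_\sigma)$ and
\begin{gather*}
\nu_j=a_j(v_j),\qquad w_j=1-a_j(0)\ge0,\qquad\delta_j=\nu_j-\E[f_j\mid\sigma_j=1]=-2\E[\sigma_jf_j],\\
p_j=\E[(f_j)_+\mid\sigma_j=1],\qquad q_j=\E[(f_j)_+\mid\sigma_j=-1]\ge\nu_j .
\end{gather*}
We have $(a_j)_+\le\ell_j$ and $a_j((1-\tau)v_j)=\nu_j-\tau(\nu_j+w_j)+\tau$. So it is enough to show that
\[
\sum_jx_j\le3\tau m,\qquad\text{where }x_j=\nu_j-\tfrac34p_j-\tfrac14q_j-\tau(\nu_j+w_j).
\]
Let $J=\{j:x_j>0\}$ and $y_j=\nu_j-p_j$. For $j\in J$ we have $\nu_j>0$, $q_j\le4\nu_j$ and $p_j\le\nu_j$. It follows that
\begin{equation}\label{eq:bad}
x_j\le y_j\le\min(\nu_j,\delta_j),\qquad\nu_j+w_j\le y_j/\tau,\qquad\E(f_j)_+\le\tfrac52\nu_j .
\end{equation}
The evenness of $K$ is used only through
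\begin{equation}\label{eq:even}
a_j(h)=2a_j(0)-a_j(-h)\ge-(1+2w_j)K(h).
\end{equation}
We split $J$ into three groups, and show that each contributes at most $\tau m$.

\paragraph{Indices with a large mean.}
Let $J_1=\{j\in J:\delta_j\le\nu_j\}$ and $Y_1=\sum_{J_1}y_j$. For $j\in J_1$,
\[
\E f_j=\nu_j-\delta_j/2\in[\nu_j/2,\nu_j],\qquad\E|f_j|\le2\E(f_j)_+\le10\,\E f_j .
\]
By \eqref{eq:bad} and \eqref{eq:even}, Lemma~\ref{l:soft} applies with $M=m+2Y_1/\tau$. It gives
\[
Y_1\le\sum_{J_1}\delta_j\lesssim L\Rad\,(m+2Y_1/\tau)\le(\tau m+2Y_1)/c_0 .
\]
For $c_0$ large enough, this forces $Y_1\le\tau m$.

\paragraph{The largest remaining indices.}
Let $j\in J\setminus J_1$. Then $\E[f_j\mid\sigma_j=1]<0<\nu_j$, so $a_j$ vanishes at some $v'\in\Omega$. Put $\eta=m/(m+\nu_j+2w_j)$. By \eqref{eq:even}, the tuple $(\eta a_j,0,\dots,0)$ is balanced, and both $v_j$ and $v'$ are feasible for it. Hence $\Rad\ge\eta\nu_j/(2m)$, and \eqref{eq:bad} gives
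\[
\nu_j\le2\Rad\,(m+2\nu_j/\tau).
\]
If $c_0\ge8$, we conclude that $\nu_j\le4m\Rad$.

Let $n_0=\lceil c_1L\rceil$, where $c_1$ is a universal constant fixed below, independently of $c_0$. Let $J_2$ consist of the $n_0$ indices of $J\setminus J_1$ with the largest $\nu_j$, or of all of them if there are fewer. Then $\sum_{J_2}y_j\le4n_0m\Rad\le\tau m$ for $c_0$ large enough.

\paragraph{The other indices.}
Let $J_3=J\setminus(J_1\cup J_2)$ and $Y=\sum_{J_3}\nu_j$. Suppose, for a contradiction, that $Y>\tau m$. Then $|J_2|=n_0$. The functions $f_j$, $j\in J_3$, may have negative means, so Lemma~\ref{l:soft} does not apply to them. We will raise them by multiples of a single $a_i$, $i\in J_2$, after freezing the sign $\sigma_i$.

Put $\lambda_j=\nu_j/\delta_j<1$. By \eqref{eq:bad},
\[
\E|\lambda_jf_j|=\lambda_j\big(2\E(f_j)_+-\E f_j\big)\le\lambda_j(4\nu_j+\delta_j/2)\le5\nu_j .
\]
So $G=-\sum_{J_3}\sigma_j\lambda_jf_j$ satisfies $\E G=Y/2$ and $\E|G|\le5Y$. Since $\tau\ge8\Rad\ge2/m$, \eqref{eq:bad} and \eqref{eq:even} also give
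\[
|G|\le k(m+2Y/\tau)\le3kY/\tau\le2e^LY .
\]
Let $\bar\sigma$ be the average of $(\sigma_i)_{i\in J_2}$. By Hoeffding's inequality, $|\bar\sigma|>1/40$ with probability at most $2e^{-n_0/3200}$. Thus, for a suitable $c_1$,
\[
|\E[\bar\sigma G]|\le Y/8+4e^{L-n_0/3200}\,Y\le Y/4 .
\]
Hence some $i\in J_2$ has $\E[\sigma_iG]\le Y/4$. Writing $\E'$ for expectation given $\sigma_i=-1$, we get
\begin{equation}\label{eq:frozen}
\sum_{J_3}\big|\E'[\sigma_j\lambda_jf_j]\big|\ge\E'G=\E G-\E[\sigma_iG]\ge Y/4 .
\end{equation}

For $j\in J_3$, define
\[
b_j=\frac{\nu_j}{\nu_i}\,a_i,\qquad\tilde a_j=\frac{\lambda_ja_j+20\,b_j}{21}.
\]
Both are at most $K$, because $\nu_j\le\nu_i$. Both are at least $-(1+2\nu_j/\tau)K$, by \eqref{eq:bad} and \eqref{eq:even}. Moreover $\E'f_i=\nu_i$, $\E'|f_i|\le2q_i\le8\nu_i$ and $\E'|\lambda_jf_j|\le10\nu_j$. Therefore
\begin{align*}
\E'b_j(h_\sigma)&=\nu_j,&\E'|b_j(h_\sigma)|&\le8\nu_j,\\
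21\,\E'\tilde a_j(h_\sigma)&\in[10\nu_j,30\nu_j],&21\,\E'|\tilde a_j(h_\sigma)|&\le170\nu_j .
\end{align*}
So Lemma~\ref{l:soft} applies under $\E'$ to each of the two families, with $\kappa=17$ and $M=m+2Y/\tau\le3Y/\tau$. Since $\lambda_ja_j=21\tilde a_j-20b_j$, the left-hand side of \eqref{eq:frozen} is $\lesssim L\Rad\,Y/\tau\le Y/c_0$. For $c_0$ large enough, this contradicts \eqref{eq:frozen}. Hence $\sum_{J_3}y_j\le Y\le\tau m$. \qed

\subsection{Proof of Theorem~\ref{th:power}}\label{app:power}

In this proof, hidden constants may depend on $p$. Put $n=\lfloor\min(N,D^2)\rfloor$ if $p<2$, and $n=1$ if $p\ge2$. Let $r=D/\sqrt n\ge1$. Then $nr^p=D^2r^{p-2}$, and $\varrho$ is of order $\min\{1,\sqrt{nr^p/m}\}$.

\paragraph{Lower bound.}
Lemma~\ref{l:trivial} covers $m=2$, so let $m\ge3$. Take an integer $1\le n'\le n$ and a real $1\le s\le r$ with $3n's^p\le m$. Put $d=\lfloor m/(3n's^p)\rfloor$. For each coordinate $i\le n'$, take $d$ copies of the affine function
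\[
h\mapsto(s/2)^{p-1}(h_i-s/2),
\]
and pad with zeros. Each function is at most $\|h\|^p$, and their average is at least $-(1+\|h\|)/3\ge-K(h)$. The box $[s/2,s]^{n'}\times\{0\}$ is feasible. Hence
\[
\Rad\ge\frac{n'}m\Big(\frac s2\Big)^p\,\E(\sigma_1+\dots+\sigma_d)_+\gtrsim\sqrt{n's^p/m}.
\]
If $3nr^p\le m$, take $(n',s)=(n,r)$. Otherwise, decrease first $s$ and then $n'$ until $3n's^p\in[m/2,m]$.

\paragraph{Upper bound.}
Take a balanced tuple with a nonempty feasible set, and write $a_j(h)=1-w_j+\langle g_j,h\rangle$. Balance gives
\[
\sum_jw_j\le2m,\qquad w_j\ge s\|g_j\|-s^p\quad\text{for all }s\ge0 .
\]
Any set $J$ of indices contributes at most $\frac Dm(\sum_J\|g_j\|^2)^{1/2}$ to the Rademacher average. Let $r_0=r$ if $p<2$, and $r_0=1$ if $p\ge2$. Call $j$ \emph{steep} if $\|g_j\|>G$, where $G=2r_0^{p-1}$.

There are no steep indices when $p=1$. If $p>1$ and $j$ is steep, define $s_j>r_0$ by $\|g_j\|=2s_j^{p-1}$. Then $w_j\ge s_j^p$. Feasibility gives $w_j\le1+D\|g_j\|$, so $s_j\le3D$. Whether $p<2$ or $p\ge2$, it follows that
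\[
\|g_j\|^2\le4w_js_j^{p-2}\lesssim w_j\,r^{p-2}.
\]
So the steep indices contribute $\lesssim\sqrt{D^2r^{p-2}/m}=\sqrt{nr^p/m}$.

The other indices contribute at most $GD/\sqrt m$. This suffices if $p\ge2$. It also suffices if $p<2$ and $n<N$, because then $r\le\sqrt2$.

It remains to treat $p<2$ and $n=N\le D^2$. Let $V$ be the set of vectors $(a_j(h))_{j\text{ not steep}}$ with $h\in\Omega_a$. Let $H(\epsilon)$ be the logarithm of its $\ell_\infty$ covering number at scale $\epsilon$, with centres in $V$. We use two results from \citet{lt}.
\begin{itemize}
\item By the dual Sudakov inequality, the entropy at scale $\epsilon$ of the Euclidean unit ball in a seminorm $|\cdot|$ is $\lesssim(\E|\xi|/\epsilon)^2$, where $\xi$ is standard Gaussian.
\item By Dudley's bound, $\E\sup_{v\in V}\sum_j\sigma_jv_j$ is at most a constant times the integral, over all scales, of the square root of the $\ell_2$ entropy of $V$.
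\end{itemize}
The first, applied to $|u|=\max_{j\text{ not steep}}|\langle g_j,u\rangle|$, and the volumetric bound give
\[
H(\epsilon)\lesssim\min\big\{(GD/\epsilon)^2\log(2m),\ N\log(2+GD/\epsilon)\big\}.
\]
The set $V$ has $\ell_1$-diameter at most $2m$. So an $\ell_\infty$ cover at scale $\epsilon$ is an $\ell_2$ cover at scale $\sqrt{2m\epsilon}$. Splitting Dudley's integral at $\epsilon=GD/\sqrt N=2r^p$, and using $\sqrt N\le D\le k$, we obtain
\[
\frac1m\,\E\sup_{v\in V}\sum_j\sigma_jv_j\lesssim\frac1{\sqrt m}\int_0^\infty\sqrt{\frac{H(\epsilon)}\epsilon}\,d\epsilon\lesssim\sqrt{\frac{LNr^p}m}.
\]
Together with $\Rad\le1$, this proves the upper bound. The statement on $\cM_m(K,k)$ follows from Theorem~\ref{th:main}(i) and (ii). \qed

\end{document}
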